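# On the oracle complexity of robust multiobjective convex optimization problems with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible robust multiobjective convex optimization problem with $n$ variables and $m$ constraints is considered. Its data are bounded and Lipschitz on a known ball and concave in the uncertain parameters. No constraint qualification is imposed. One oracle call gives a worst-case scenario, the value and a subgradient of one function at one point. For given weights of the objectives, we present a randomized method which, with probability at least $2/3$, finds an $\epsilon$-feasible and $\epsilon$-optimal point and certifies it with one scenario and one Lagrange multiplier per constraint. It makes $O(m\sqrt n\,L^2)+(nL)^{O(1)}$ calls to the constraints, where $L=\ln(2n/\epsilon)$, whereas cutting-plane methods and Clarkson's method give the order $mn$. We also prove that $\Omega(m\sqrt{n/\ln(mn)})$ calls are necessary when $\epsilon\le 1/n$ and $n\ge576\ln(mn)$, even for linear data. In this range, once $m$ exceeds a fixed polynomial in $nL$, the optimal cost per constraint is therefore $\sqrt n$ up to logarithmic factors.

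*2020 Mathematics Subject Classification.* 90C17, 90C25, 90C29, 90C60.

*Key words and phrases.* Robust multiobjective optimization, sequential optimality conditions, oracle complexity, constraint sampling, entropic barrier.

## 1. Introduction and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, where $n\ge2$, and $[m]$ for $\{1,\dots,m\}$. The convex hull of a set $E$ is $\operatorname{co}E$. For a convex function $f$, the symbols $\partial f$, $\partial_\gamma f$ and $f^*$ denote its subdifferential, $\gamma$-subdifferential and conjugate. For probability measures, $\mathrm{TV}(p,p')=\sup_E|p(E)-p'(E)|$, and $\mathrm{KL}(p'\|p)$ is the relative entropy. Pinsker's inequality states that $2\,\mathrm{TV}(p,p')^2\le \mathrm{KL}(p'\|p)$. All constants in $O(\cdot)$ are absolute.

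For a compact convex set $W\subset\mathbb R^d$ with nonempty interior and $\theta\in\mathbb R^d$, put

$$A(\theta)=\ln\int_W e^{\langle\theta,z\rangle}dz .$$

Let $p_\theta$ be the probability measure on $W$ with density $e^{\langle\theta,z\rangle-A(\theta)}$. Its mean is $\nabla A(\theta)$, and

$$\mathrm{KL}(p_{\theta'}\|p_\theta)=A(\theta)-A(\theta')-\langle\nabla A(\theta'),\theta-\theta'\rangle. \tag{1.1}$$

The function $A^*$ is called the entropic barrier of $W$.

**Proposition 1.1.**

(i) ([3]) *The function $A^*$ is differentiable and strictly convex on $\operatorname{int}W$ and equals $+\infty$ elsewhere. The map $\nabla A:\mathbb R^d\to\operatorname{int}W$ is a bijection with inverse $\nabla A^*$.*

(ii) (Grünbaum's inequality, see [16]) *Every half-space whose boundary contains $\nabla A(\theta)$ has $p_\theta$-measure at least $1/e$.*

(iii) (see [8]) *The variance of $\langle\theta,\cdot\rangle$ under $p_\theta$ is at most $d$.*

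By (iii), the second derivative of $s\mapsto A(s\theta)$ is at most $d/s^2$ for $s>0$. Its first derivative tends to $\max_W\langle\theta,\cdot\rangle$ as $s\to\infty$. Integration gives

$$A((1+s)\theta)\le A(\theta)+s\langle\theta,\nabla A(\theta)\rangle+ds^2/2\qquad(s\ge0), \tag{1.2}$$

$$\langle\theta,z-\nabla A(\theta)\rangle\le d\qquad(z\in W). \tag{1.3}$$

We recall two algorithmic tools.

**Proposition 1.2** ([12, 15]). *Suppose that $W$ has diameter at most $4$ and contains a known ball of radius $1/2$. Given $\theta$ and $\beta\in(0,1)$, one can generate a random point of $W$ whose law is within $\beta$ of $p_\theta$ in total variation, using a number of membership tests for $W$ that is polynomial in $d$, $\ln(2+\|\theta\|)$ and $1/\beta$.*

**Proposition 1.3** (cf. [19]). *Let $B\subset\mathbb R^d$, $d\ge2$, be a ball of radius $\varrho$, and let $\delta>0$. Suppose that each query $y_k\in B$ is answered by an arbitrary vector $e_k$ with $\|e_k\|\le\Gamma$. With $O(d^2\ln(2+\Gamma\varrho/\delta))$ queries one can find weights $\alpha_k\ge0$ with sum $1$ such that*

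$$\sum_k\alpha_k\langle e_k,y_k-y\rangle\le\delta\qquad(y\in B).$$

*Proof.* If some $e_k=0$, give it weight $1$. Otherwise run the ellipsoid method from $B$, with the cuts $\langle e_k,\cdot-y_k\rangle\le0$ at centers in $B$ and with separating cuts at the other centers. After the stated number of steps, the ellipsoid has smaller volume than $sB$, where $s=\min\{1,\delta/(2\Gamma\varrho)\}$. If $\min_k\langle e_k,y_k-y\rangle>\delta$ for some $y\in B$, then $y+s(B-y)$ survives every cut, which is impossible. The minimax theorem now gives the weights. □

In particular, if the $e_k$ are subgradients of a convex function, then $\sum_k\alpha_ky_k$ minimizes it over $B$ to within $\delta$.

Consider the uncertain multiobjective problem

$$\text{(UMP)}\qquad \min_{x\in\mathbb B}\ (f_1(x,u_1),\dots,f_l(x,u_l))\quad\text{s.t.}\quad g_j(x,v_j)\le0,\ j\in[m].$$

The parameters lie in nonempty compact convex sets $\mathcal U_i$ and $\mathcal V_j$ of arbitrary finite dimensions. The functions $f_i:\mathbb R^n\times\mathcal U_i\to\mathbb R$ and $g_j:\mathbb R^n\times\mathcal V_j\to\mathbb R$ are continuous, convex in the first argument and concave in the second. With $F_i(x)=\max_{u\in\mathcal U_i}f_i(x,u)$ and $G_j(x)=\max_{v\in\mathcal V_j}g_j(x,v)$, the robust counterpart is

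$$\text{(RUMP)}\qquad \min_{x\in\mathbb B}\ (F_1(x),\dots,F_l(x))\quad\text{s.t.}\quad G_j(x)\le0,\ j\in[m].$$

We make the following assumption, in which the constants $1$ fix the scale.

**(A)** The feasible set $C$ of (RUMP) is nonempty. At every point of $\mathbb B$ we have $|F_i|\le1$ and $|G_j|\le1$, and all subgradients of the functions $f_i(\cdot,u)$ and $g_j(\cdot,v)$ have norm at most $1$.

The data are accessible only through worst-case analysis. A *call* to constraint $j$ at $x\in\mathbb B$ returns $G_j(x)$, a scenario $v\in\mathcal V_j$ with $g_j(x,v)=G_j(x)$, and a vector in $\partial g_j(\cdot,v)(x)$. This vector also belongs to $\partial G_j(x)$. Calls to the objectives are defined in the same way.

Fix weights $\mu_i\ge0$ with sum $1$, and put $F=\sum_i\mu_iF_i$. The weakly robust efficient solutions of (RUMP) are the minimizers over $C$ of such functions $F$, and the properly robust efficient solutions are those obtained from positive weights ([9, 13]). We call $\hat x\in\mathbb B$ an *$\epsilon$-solution* if

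$$G_j(\hat x)\le\epsilon\quad(j\in[m]),\qquad F(\hat x)\le\min_CF+\epsilon .$$

An *$\epsilon$-certificate* for $\hat x$ consists of $u_i\in\mathcal U_i$, $v_j\in\mathcal V_j$ and $\lambda_j\ge0$ such that

$$F(\hat x)-\epsilon\le\mathcal L(x):=\sum_{i=1}^l\mu_if_i(x,u_i)+\sum_{j=1}^m\lambda_jg_j(x,v_j)\qquad(x\in\mathbb B). \tag{1.4}$$

Since $\mathcal L\le F$ on $C$, this implies $F(\hat x)\le\min_CF+\epsilon$.

J. H. Lee and G. M. Lee [13] characterized robust efficiency, without a constraint qualification, by sequences in which each constraint has one scenario and one multiplier. Their conditions do not say how much work is needed to find the terms of these sequences.

Robust problems are commonly solved by repeated worst-case analysis ([17]), or by first-order methods whose cost is polynomial in $1/\epsilon$ ([2, 11, 20]). Among methods with logarithmic dependence on $1/\epsilon$, cutting-plane methods ([22]) and Clarkson's sampling method ([6]) examine every constraint about $n$ times. The methods for decomposable problems in [7, 10] also give the order $mn$ when all functions depend on all variables. As far as we know, this was the best order available in the present model.

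Two related settings are better understood. For explicitly given linear constraints, Y. T. Lee and Sidford [14] obtained about $\sqrt n$ iterations, using a barrier computed from the coefficient matrix. For minimizing the maximum of $m$ Lipschitz convex functions in unrestricted dimension, Carmon, Jambulapati, Jin and Sidford [5] showed that the optimal coefficient of $m$ is $\epsilon^{-2/3}$, up to logarithms.

In this paper we show that at high accuracy the optimal coefficient of $m$ for randomized methods is $\sqrt n$, up to logarithms. Put $L=\ln(2n/\epsilon)$. Under (A), Theorem 2.1 finds an $\epsilon$-solution and an $\epsilon$-certificate with $O(m\sqrt nL^2)+(nL)^{O(1)}$ calls to the constraints. Theorem 2.2 shows that the certificates yield the sequences of [13] at limit points interior to $\mathbb B$. Theorem 3.1 gives a lower bound of order $m\sqrt{n/\ln(mn)}$ for $\epsilon\le1/n$ and $n\ge576\ln(mn)$. The two bounds match only when $m$ is large enough to absorb the additive polynomial, whose degree is high and is not optimized here.

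## 2. Oracle complexity I: the upper bound

Clarkson's method solves a sampled problem and scans all constraints at its solution. Each scan is guaranteed to discover only one of the roughly $n$ constraints that determine the optimum. We use the sample instead to define an entropic barrier, and follow a central path on which the other constraints restrict only the mean of $p_\theta$. A few points drawn from $p_\theta$ then reveal *all* the constraints needed for the next point of the path, while violating few constraints altogether.

The sampling of constraints is Clarkson's idea [6]. The step size is the one used in simulated annealing [12] and in path-following with a nonsmooth term [21].

Fix $\epsilon\in(0,1)$ and put

$$d=n+1,\qquad\kappa=\frac\epsilon3,\qquad\sigma=\frac{\epsilon^2}{18},\qquad\delta=\frac{\sigma^3}3,\qquad\eta=\frac1{10\sqrt d}.$$

For $J\subset[m]$, define

$$h(x)=\kappa F(x)+\sigma\|x\|^2,\qquad H_J(x)=\max\big(\{0\}\cup\{G_j(x):j\in J\}\big),\qquad\Phi_J=h+H_J .$$

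On $\mathbb B$, the function $H_J$ is $1$-Lipschitz and $\Phi_J$ is $2$-Lipschitz.

Let $Z=\mathbb B\times[0,3]\subset\mathbb R^d$, and put $\phi(z)=h(x)+\tau$ for $z=(x,\tau)$. The diameter of $Z$ and the oscillation of $\phi$ on $Z$ are both less than $4$. We say that $z$ *violates* $j$ if $G_j(x)>\tau$. Let $K_J$ be the compact convex set of points of $Z$ that violate no $j\in J$.

Draw $\lceil\sqrt m\rceil$ independent uniform indices from $[m]$, and let $R$ be the set of indices drawn. From now on, $A$ and $p_\theta$ refer to

$$W=\{(x,\tau)\in Z: H_R(x)+2\delta\le\tau\}.$$

This set contains the ball of radius $1/2$ about $z^\circ=(0,2)$, and $z^\circ\in K_{[m]}$. A membership test for $W$ costs at most one call to each constraint in $R$.

**Lemma 2.1.** *Let $M=\lceil\sqrt m\,\ln(10(3/\delta)^n)\rceil$. With probability at least $9/10$, every point of $W$ violates fewer than $M$ constraints.*

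*Proof.* We may assume $M\le m$. Take a $\delta$-net $\mathcal N\subset\mathbb B$ with at most $(3/\delta)^n$ points. For $x'\in\mathcal N$, fix $M$ indices with the largest values $G_j(x')$. If at least $M$ indices satisfy $G_j(x')>H_R(x')$, then $R$ misses all the fixed ones. This has probability at most $e^{-M/\sqrt m}$. Hence, with probability at least $9/10$, it happens for no $x'\in\mathcal N$.

Given $(x,\tau)\in W$, choose $x'\in\mathcal N$ with $\|x-x'\|\le\delta$. Every $j$ violated by $(x,\tau)$ satisfies

$$G_j(x')>\tau-\delta\ge H_R(x)+\delta\ge H_R(x'),$$

and the assertion follows. □

In the next three lemmas $R$ is fixed. For $t\ge0$, the function $t\phi+A^*$ is lower semicontinuous, finite at $z^\circ$ and strictly convex on its domain. It therefore has a unique minimizer $z(J,t)$ over $K_J$, which lies in $\operatorname{int}W$. Put $\theta(J,t)=\nabla A^*(z(J,t))$. The pair $z=z(J,t)$, $\theta=\theta(J,t)$ satisfies $z=\nabla A(\theta)$ and the optimality condition

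$$t\phi(z)+\langle\theta,z\rangle\le t\phi(z')+\langle\theta,z'\rangle\qquad(z'\in K_J). \tag{2.1}$$

Let $t_0=0$ and $t_s=(1+\eta)^{s-1}/200$ for $s\ge1$. Let $S$ be the first index with $t_S\ge d/\delta$. Then $S=O(\sqrt nL)$ and $t_S\le2d/\delta$. The path of the full problem is

$$z_s=z([m],t_s),\qquad\theta_s=\theta([m],t_s).$$

Every vertical fiber of $W$ is an interval in $[0,3]$ with upper endpoint $3$. Hence the centroid $\nabla A(0)$ has last coordinate at least $3/2$ and violates no constraint. Since the centroid minimizes $A^*$, we have $\theta_0=\theta(\emptyset,0)=0$.

**Lemma 2.2.** *For $0\le s<S$, we have $\mathrm{TV}(p_{\theta_s},p_{\theta_{s+1}})\le1/10$.*

*Proof.* Write $z,\theta$ for $z_s,\theta_s$ and $z',\theta'$ for $z_{s+1},\theta_{s+1}$. By (1.1),

$$\Delta:=\langle\theta'-\theta,z'-z\rangle=\mathrm{KL}(p_\theta\|p_{\theta'})+\mathrm{KL}(p_{\theta'}\|p_\theta).$$

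By Pinsker's inequality, it suffices to prove $\Delta\le1/50$. If $s=0$, then $\theta=0$, and (2.1) gives $\Delta\le t_1(\phi(z)-\phi(z'))\le1/50$.

Let $s\ge1$. Applying (2.1) at both points, we get

$$\langle\theta',z'-z\rangle\le(1+\eta)t_s(\phi(z)-\phi(z'))\le(1+\eta)\langle\theta,z'-z\rangle .$$

Thus $\Delta\le\eta\langle\theta,z'-z\rangle$. The convexity of $A$, used first at $\theta'$ and then at $\theta$, gives

$$A((1+2\eta)\theta)\ge A(\theta')+\langle z',(1+2\eta)\theta-\theta'\rangle\ge A(\theta)-\Delta+2\eta\langle\theta,z'\rangle .$$

Comparing this with (1.2), we obtain

$$2\Delta\le2\eta\langle\theta,z'-z\rangle\le\Delta+2d\eta^2 .$$

Hence $\Delta\le2d\eta^2=1/50$. □

**Lemma 2.3.** *For $1\le s\le S$ there is a set $B_s\subset[m]$ with $|B_s|\le d$ such that:*

(i) *$z(J,t_s)=z_s$ and $\theta(J,t_s)=\theta_s$ whenever $J\supset B_s$;*

(ii) *for each $j\in B_s$, a point drawn from $p_{\theta_{s-1}}$ violates $j$ with probability at least $1/e-1/10$.*

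*Proof.* Write $z_s=(x_s,\tau_s)$ and $\Psi=t_s\phi+A^*$. Put

$$J^0=\{j:G_j(x_s)=\tau_s\},\qquad E=\{z\in Z:\Psi(z)<\Psi(z_s)\}.$$

The convex set $E$ does not meet $K_{J^0}$. Otherwise a short step from $z_s$ toward a common point would lie in $E\cap K_{[m]}$, contrary to the choice of $z_s$.

By Helly's theorem, some subfamily of at most $d+1$ of the sets $E$ and $K_{\{j\}}$, $j\in J^0$, has empty intersection. It includes $E$, because all the other sets contain $z_s$. Let $B_s$ consist of the indices of its other members. Then $E\cap K_{B_s}=\emptyset$, and uniqueness of the minimizer gives (i).

For $j\in B_s$, take $\zeta\in\partial G_j(x_s)$. Every point of $W$ in the half-space $\tau<\tau_s+\langle\zeta,x-x_s\rangle$ violates $j$. The boundary of this half-space contains the mean $z_s$ of $p_{\theta_s}$. Now (ii) follows from Proposition 1.1(ii) and Lemma 2.2. □

The next lemma shows that the measure belonging to $(J,t)$ can be approximated without calling any constraint outside $J\cup R$.

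**Lemma 2.4.** *Let $J\subset[m]$, $0\le t\le2d/\delta$ and $\beta\in(0,1)$. One can compute a random vector $\hat\theta$ such that*

$$\mathrm{TV}(p_{\hat\theta},p_{\theta(J,t)})\le1/20$$

*with probability at least $1-\beta$. The computation makes $(nL/\beta)^{O(1)}$ calls to each objective and to each constraint in $J\cup R$, and no other calls.*

*Proof.* Write $z^*=z(J,t)$ and $\theta^*=\theta(J,t)$. Applying (1.3) on the ball about $z^\circ$, and then (2.1), we have

$$\|\theta^*\|/2\le d+\langle\theta^*,z^*-z^\circ\rangle\le d+4t .$$

So $\theta^*$ lies in the ball $B$ of radius $2d+8t$ about the origin. Consider the convex function

$$D(\theta)=A(\theta)+Q(\theta),\qquad Q(\theta)=\max_{z\in K_J}\{-\langle\theta,z\rangle-t\phi(z)\}.$$

By (2.1), the maximum defining $Q(\theta^*)$ is attained at $z^*=\nabla A(\theta^*)$. Therefore

$$D(\theta)-D(\theta^*)\ge A(\theta)-A(\theta^*)-\langle z^*,\theta-\theta^*\rangle=\mathrm{KL}(p_{\theta^*}\|p_\theta). \tag{2.2}$$

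Put $c=1/600$. Apply Proposition 1.3 on $B$ with $\Gamma=4$ and accuracy $c$. It makes at most $N_0=O(n^2L)$ queries. We answer a query $\theta=(\theta_x,\theta_\tau)$ in two steps.

First, use Proposition 1.3 to find $x\in\mathbb B$ minimizing the convex function

$$\langle\theta_x,x\rangle+th(x)+\max\{\theta_\tau+t,0\}H_J(x)$$

to within $c$. This takes $O(n^2L)$ evaluations of $h$ and $H_J$. Put $w=(x,H_J(x))$ if $\theta_\tau+t\ge0$, and $w=(x,3)$ otherwise. Then $w\in K_J$ attains $Q(\theta)$ to within $c$, and so

$$Q(\theta)-Q(\theta^*)\le-\langle w,\theta-\theta^*\rangle+c. \tag{2.3}$$

Second, let $y$ be the average of $r=\lceil c^{-1}\ln(2N_0/\beta)\rceil$ independent samples from $p_\theta$, generated by Proposition 1.2 with error $\beta/(2rN_0)$ each. For exact samples we would have

$$\mathbb E\,e^{r\langle\theta^*-\theta,y\rangle}=e^{r(A(\theta^*)-A(\theta))}.$$

By Markov's inequality, conditionally on the past, the inequality

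$$A(\theta)-A(\theta^*)\le\langle y,\theta-\theta^*\rangle+c \tag{2.4}$$

thus fails with probability at most $e^{-rc}+\beta/(2N_0)\le\beta/N_0$.

We answer the query with $y-w$, whose norm is at most $4$. Denote the queries, answers and final weights by $\theta^k$, $e_k$ and $\alpha_k$, and put $\hat\theta=\sum_k\alpha_k\theta^k$. With probability at least $1-\beta$, (2.4) holds at every query. Then (2.3) and convexity give

$$D(\hat\theta)-D(\theta^*)\le\sum_k\alpha_k\langle e_k,\theta^k-\theta^*\rangle+2c\le3c=\frac1{200}.$$

By (2.2) and Pinsker's inequality, the distance is at most $1/20$. The bound on the calls follows from Proposition 1.2, since $\ln(2+\|\theta\|)=O(L)$ on $B$. □

We can now describe the method. Put $q=\lceil5\ln(10dS)\rceil=O(L)$.

**Algorithm.**

1. Draw $R$, and put $J_0=\emptyset$.
2. For $s=0,\dots,S-1$, do the following.
   - Compute $\hat\theta$ by Lemma 2.4 for $(J_s,t_s)$, with $\beta=1/(10S)$.
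   - Draw $q$ independent points of $W$ from $p_{\hat\theta}$ by Proposition 1.2, with error $1/100$ each.
   - Call all $m$ constraints at the $x$-components of these points. If one of the points violates $M$ or more constraints, stop with failure.
   - Let $J_{s+1}$ be the set of constraints violated by at least one of the points.
3. Put $I=J_S\cup R$. Apply Proposition 1.3 on $\mathbb B$, with accuracy $\delta$, to subgradients of $\Phi_I$. If $x_k$ and $\alpha_k$ are its queries and weights, return $\hat x=\sum_k\alpha_kx_k$.

**Theorem 2.1.** *Assume (A), and let $\epsilon\in(0,1)$ and $L=\ln(2n/\epsilon)$. The algorithm makes at most*

$$O(m\sqrt n\,L^2)+(nL)^{O(1)}$$

*calls to the constraints in total, and $(nL)^{O(1)}$ calls to each objective. With probability at least $2/3$, it returns an $\epsilon$-solution $\hat x$, and the oracle answers in Step 3 give an $\epsilon$-certificate for $\hat x$ with $\sum_j\lambda_j\le3/\epsilon$.*

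*Proof.* *The number of calls.* The scans in Step 2 cost at most $mqS=O(m\sqrt nL^2)$ calls. Every set $J_s\cup R$ has at most $qM+\lceil\sqrt m\rceil=O(\sqrt m\,nL^2)$ elements. By Lemma 2.4 and Proposition 1.3, the other calls to constraints number at most $\sqrt m\,P\le m+P^2$, where $P=(nL)^{O(1)}$. The same two results give the bound for the objectives.

*Following the path.* Fix $R$ for which the conclusion of Lemma 2.1 holds, so that the algorithm does not stop with failure. Fix the sets $B_s$ of Lemma 2.3, and put $B_0=\emptyset$.

Suppose that $J_s\supset B_s$. Then $\theta(J_s,t_s)=\theta_s$ exactly, so the errors of earlier steps have no further effect. Except with probability $1/(10S)$, the measure $p_{\hat\theta}$ is within $1/20$ of $p_{\theta_s}$. In that case, each test point violates a given $j\in B_{s+1}$ with probability at least

$$\frac1e-\frac1{10}-\frac1{20}-\frac1{100}>\frac15 .$$

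The probability that some $j\in B_{s+1}$ is missed by all $q$ points is at most $de^{-q/5}\le1/(10S)$. Summing over $s$ and including the choice of $R$, we find that $J_S\supset B_S$ with probability at least $7/10$. Assume this from now on.

*The output.* Write $z_S=(\tilde x,\tilde\tau)$, and let $x^*$ minimize $\Phi_I$ over $\mathbb B$. The point $z'=(x^*,H_I(x^*)+2\delta)$ belongs to $K_{J_S}\cap W$. Since $z_S=z(J_S,t_S)$, (2.1) and (1.3) give

$$t_S(\phi(z_S)-\phi(z'))\le\langle\theta_S,z'-z_S\rangle\le d .$$

As $z_S\in K_{[m]}$ and $t_S\ge d/\delta$, it follows that

$$\Phi_I(\tilde x)\le\Phi_{[m]}(\tilde x)\le\phi(z_S)\le\Phi_I(x^*)+3\delta .$$

Step 3 gives $\Phi_I(\hat x)\le\Phi_I(x^*)+\delta$. Strong convexity gives $\Phi_I(x)\ge\Phi_I(x^*)+\sigma\|x-x^*\|^2$ on $\mathbb B$. Since $3\delta=\sigma^3$, both $\tilde x$ and $\hat x$ are within $\sigma$ of $x^*$. The function $\Phi_{[m]}$ is $2$-Lipschitz, and therefore

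$$\Phi_{[m]}(\hat x)\le\sum_k\alpha_k\Phi_I(x_k)+3\delta+4\sigma. \tag{2.5}$$

*The certificate.* Let $u_{ik}$ and $\xi_{ik}$ be the scenario and subgradient returned for objective $i$ at $x_k$. If $H_I(x_k)>0$, let $j_k\in I$ attain this maximum, with returned scenario $w_k$ and subgradient $\zeta_k$. Otherwise put $j_k=0$ and $\zeta_k=0$, and read $g_0$ as the zero function. In Step 3 we use the subgradient

$$e_k=\kappa\sum_i\mu_i\xi_{ik}+2\sigma x_k+\zeta_k .$$

For $x\in\mathbb B$, the subgradient inequalities give

$$\Phi_I(x_k)+\langle e_k,x-x_k\rangle\le\kappa\sum_i\mu_if_i(x,u_{ik})+\sigma+g_{j_k}(x,w_k). \tag{2.6}$$

Define

$$u_i=\sum_k\alpha_ku_{ik},\qquad\lambda_j=\frac1\kappa\sum_{k:\,j_k=j}\alpha_k,\qquad v_j=\frac1{\kappa\lambda_j}\sum_{k:\,j_k=j}\alpha_kw_k .$$

If $\lambda_j=0$, take for $v_j$ any scenario returned for constraint $j$ in Step 2. Clearly $\sum_j\lambda_j\le3/\epsilon$. Average (2.6) with the weights $\alpha_k$. Concavity in the scenarios and Proposition 1.3 give

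$$\sum_k\alpha_k\Phi_I(x_k)\le\kappa\mathcal L(x)+\sigma+\delta\qquad(x\in\mathbb B).$$

Combining this with (2.5) and $4\delta+5\sigma\le6\sigma=\kappa\epsilon$, we obtain

$$F(\hat x)+\kappa^{-1}H_{[m]}(\hat x)\le\mathcal L(x)+\epsilon\qquad(x\in\mathbb B).$$

This proves (1.4). For $x\in C$ we have $\mathcal L(x)\le F(x)\le1$, while $F(\hat x)\ge-1$. Hence $H_{[m]}(\hat x)\le\kappa(2+\epsilon)\le\epsilon$, and $\hat x$ is an $\epsilon$-solution. □

**Remark 2.1.** Inequality (2.5) can be tested with one more call to each function, and it is the only consequence of success used in the last part of the proof. Repeating the algorithm until the test is passed gives a method that is always correct and satisfies the same bounds in expectation.

**Remark 2.2.** Concavity in the uncertain parameters was used only to merge scenarios. Taking the uncertainty sets to be singletons, we obtain the same bounds for ordinary convex programs with first-order oracles that satisfy (A).

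The next theorem connects the certificates with condition (iii) of Theorems 2.3 and 2.4 in [13].

**Theorem 2.2.** *Assume (A). Let $\epsilon_s\to0$, and let $x^s$ be $\epsilon_s$-solutions with $\epsilon_s$-certificates $(u_i^s,v_j^s,\lambda_j^s)$. Every cluster point $\bar x$ of $(x^s)$ is a weakly robust efficient solution of (RUMP), and it is properly robust efficient if all $\mu_i>0$. If $\|\bar x\|<1$, then there are $\bar u_i\in\mathcal U_i$ with $f_i(\bar x,\bar u_i)=F_i(\bar x)$, vectors $\nu_i\in\partial f_i(\cdot,\bar u_i)(\bar x)$ and, along a subsequence, numbers $\gamma_s\ge0$ and vectors $\zeta_s\in\partial_{\gamma_s}\big(\sum_j\lambda_j^sg_j(\cdot,v_j^s)\big)(\bar x)$ such that*

$$\gamma_s\to0,\qquad\sum_i\mu_i\nu_i+\zeta_s\to0,\qquad\sum_j\lambda_j^sg_j(\bar x,v_j^s)\to0 .$$

*Proof.* Pass to a subsequence with $x^s\to\bar x$ and $u_i^s\to\bar u_i$. By continuity, $\bar x$ minimizes $F$ over $C$, which proves the first assertion.

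Put $\gamma_s=F(\bar x)-F(x^s)+\epsilon_s$, so that $\gamma_s\to0$. The functions $\mathcal L_s$ in (1.4) satisfy

$$F(\bar x)-\gamma_s\le\min_{\mathbb B}\mathcal L_s\le\mathcal L_s(\bar x)\le F(\bar x).$$

The difference $F(\bar x)-\mathcal L_s(\bar x)$ is the sum of the nonnegative numbers $\mu_i(F_i(\bar x)-f_i(\bar x,u_i^s))$ and $-\lambda_j^sg_j(\bar x,v_j^s)$. All of them therefore tend to $0$. In particular, $\bar u_i$ is a worst-case scenario when $\mu_i>0$. When $\mu_i=0$, replace it by one.

The point $\bar x$ minimizes $\mathcal L_s$ over $\mathbb B$ to within $\gamma_s$. The sum rule for approximate subdifferentials gives $\xi_s+\zeta_s+w_s=0$, where $\zeta_s$ is as in the statement,

$$\xi_s\in\partial_{\gamma_s}\Big(\sum_i\mu_if_i(\cdot,u_i^s)\Big)(\bar x),\qquad\langle w_s,x-\bar x\rangle\le\gamma_s\quad(x\in\mathbb B).$$

If $\|\bar x\|<1$, then $w_s\to0$, and $(\xi_s)$ is bounded by (A). A further subsequence of $(\xi_s)$ converges to an element of $\partial(\sum_i\mu_if_i(\cdot,\bar u_i))(\bar x)$. By the sum rule, this element has the form $\sum_i\mu_i\nu_i$. □

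## 3. Oracle complexity II: the lower bound

We now show that the factor $\sqrt n$ cannot be improved beyond logarithms. The construction combines three ideas from other oracle models: Nemirovski's chain of hidden directions [18], the shielding function of Bubeck, Jiang, Lee, Li and Sidford [4], and the placement of the links of a chain at random indices, as in [5]. Here the shield is built into the uncertainty sets.

Throughout this section, assume $n\ge576\ln(mn)$ and put

$$\gamma=4\sqrt{\frac{\ln(mn)}n},\qquad N=\Big\lfloor\frac1{3\gamma}\Big\rfloor,\qquad\rho=\frac1{3\sqrt N}.$$

Then $6/\sqrt n\le\gamma\le1/6$, and consequently

$$2\le N\le\sqrt n\le\frac n2,\qquad N-1\ge\frac1{9\gamma},\qquad\frac1n\le\frac{\gamma\rho}2. \tag{3.1}$$

**Example 3.1.** Let $a_1,\dots,a_N\in\mathbb R^n$ be orthonormal, and let $\pi_1,\dots,\pi_{N-1}\in[m]$. Put

$$V_k=\{v\in\mathbb B:|\langle v,a_i\rangle|\le\gamma\ \text{ for } i\le k\},\qquad b_i=\frac{a_i-a_{i+1}}{2\gamma}\quad(i<N).$$

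Let every objective be $-\langle a_1,x\rangle$, and define

$$\mathcal V_j=\operatorname{co}\big(V_N\cup\{b_i:\pi_i=j\}\big),\qquad g_j(x,v)=\frac\gamma2\big(\langle v,x\rangle-\rho\big).$$

All scenarios have norm at most $1/\gamma$, and the origin is strictly feasible. Thus (A) holds.

Let $v_k(x)$ be the point of least norm among the maximizers of $\langle\cdot,x\rangle$ over $V_k$. The oracle for constraint $j$ returns the maximizer of $\langle\cdot,x\rangle$ among $v_N(x)$ and the $b_i$ with $\pi_i=j$. Ties are resolved in favor of $v_N(x)$, and then of the smallest $i$. The returned value and subgradient are determined by $x$ and this scenario.

**Lemma 3.1.** *If $\epsilon\le1/n$, every $\epsilon$-solution $\hat x$ of Example 3.1 satisfies $\langle a_N,\hat x\rangle>\gamma\langle v_N(\hat x),\hat x\rangle$.*

*Proof.* The unit vector $x^*=3\rho\sum_ia_i$ is feasible, because $\langle b_i,x^*\rangle=0$ and $\langle v,x^*\rangle\le3\rho N\gamma\le\rho$ for $v\in V_N$. Hence $\langle a_1,\hat x\rangle\ge3\rho-\epsilon\ge2\rho$.

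By (3.1) and $\epsilon$-feasibility, $\langle v,\hat x\rangle\le2\rho$ for every scenario of every constraint. In particular, $\langle a_i-a_{i+1},\hat x\rangle\le4\gamma\rho$ for $i<N$. Summing over $i$, we get

$$\langle a_N,\hat x\rangle\ge2\rho-4N\gamma\rho\ge\frac{2\rho}3>2\gamma\rho\ge\gamma\langle v_N(\hat x),\hat x\rangle.\qquad\square$$

**Theorem 3.1.** *Let $n\ge576\ln(mn)$ and $0<\epsilon\le1/n$. For every randomized algorithm that makes at most*

$$\frac m{1152}\sqrt{\frac n{\ln(mn)}}$$

*calls to the constraints, there is an instance of Example 3.1 on which it returns an $\epsilon$-solution with probability at most $1/4$. Calls to the objectives are unrestricted, and no certificate is required.*

*Proof.* Choose $(a_1,\dots,a_N)$ as a uniformly random orthonormal system. Independently, choose the $\pi_i$ independent and uniform in $[m]$. By averaging, it suffices to consider a deterministic algorithm. We give it $a_1$, so that calls to the objectives carry no information. By (3.1), its budget $T$ is at most $m(N-1)/32$. If it receives answers that fit no instance, we let it stop and output $0$.

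*A simulated run.* We run the algorithm against a simulated oracle, in stages $k=1,\dots,N-1$. In stage $k$, a query $(j,x)$ is answered by the best of $v_k(x)$ and the $b_i$ with $i\le k$ and $\pi_i=j$, with the same rule for ties. The stage ends after the first query with $j=\pi_k$ has been answered. The simulation stops when the algorithm stops or stage $N-1$ ends.

Only the answer that ends stage $k$ can involve $a_{k+1}$. Thus all queries made up to and including stage $k$, and any output produced in that stage, are determined by $a_1,\dots,a_k$ and the $\pi_i$.

*The last stage is unlikely to end.* Condition on all the $a_i$ and on $\pi_1,\dots,\pi_{k-1}$. The queries made in stage $k$, until the index $\pi_k$ is hit, follow a fixed sequence. Hence stage $k$ is reached and ends within $m/16$ queries with probability at most $1/16$. If all $N-1$ stages end within $T$ queries, at least half of them are this short. By Markov's inequality, this has probability at most $1/8$.

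*The hidden directions are not detected.* Let $P_k$ be the orthogonal projection onto $\{a_1,\dots,a_k\}^\perp$. Call a query or output point $x$ of stage $k$ *regular* if

$$|\langle a_i,x\rangle|\le\gamma\|P_kx\|\quad\text{and}\quad|\langle a_i,v_k(x)\rangle|\le\gamma\qquad(k<i\le N).$$

Given $a_1,\dots,a_k$ and the $\pi_i$, each $a_i$ with $i>k$ is uniform on the unit sphere of a space of dimension $n-k\ge n/2$. The bound for spherical caps [1, Lemma 2.2] shows that each of these inequalities fails with conditional probability at most

$$2e^{-n\gamma^2/4}=2(mn)^{-4}.$$

There are at most $T+1\le mN$ points, each belonging to one stage. The probability that some point is not regular is therefore at most $4mN^2(mn)^{-4}\le1/8$.

*Comparison with the true run.* With probability at least $3/4$, all points are regular and the algorithm produces its output in a stage $k<N$. Assume this.

At a regular point $x$ of stage $k$, we have $v_k(x)\in V_N\subset V_k$, and so $v_N(x)=v_k(x)$. Moreover, $V_k$ contains the unit ball of $\{a_1,\dots,a_k\}^\perp$. Hence

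$$\|P_kx\|\le\langle v_N(x),x\rangle. \tag{3.2}$$

For $k<i<N$, regularity gives $\langle b_i,x\rangle\le\|P_kx\|$. By (3.2) and the rule for ties, the true oracle never selects such a $b_i$. The true and simulated answers thus agree at every query, and the two runs have the same output $\hat x$.

Finally, the regularity of $\hat x$ and (3.2) give

$$\langle a_N,\hat x\rangle\le\gamma\|P_k\hat x\|\le\gamma\langle v_N(\hat x),\hat x\rangle .$$

By Lemma 3.1, $\hat x$ is not an $\epsilon$-solution. □

Theorems 2.1 and 3.1 together give the following.

**Corollary 3.1.** *There is an absolute constant $c$ with the following property. Suppose that $0<\epsilon\le1/n$, $n\ge576\ln(mn)$ and $m\ge(nL)^c$. Let $\mathcal T$ be the least number of calls to the constraints with which a randomized algorithm finds an $\epsilon$-solution, with probability at least $2/3$, for every problem (RUMP) satisfying (A). Then*

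$$\frac1{1152}\sqrt{\frac n{\ln(mn)}}\ \le\ \frac{\mathcal T}m\ \le\ O\Big(\sqrt n\,\ln^2\frac{2n}\epsilon\Big).$$

*The same bounds hold if an $\epsilon$-certificate is also required.*
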